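# Positive quadrature through stable randomized least squares needs exponentially many samples for Freud weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Randomized least squares quadrature draws $M$ independent nodes from a sampling density, computes a fit weighted by the reciprocal of that density, and integrates the fit. Bělík, Narayan and Turnage proved that the resulting weights are positive for suitable $M$ under a condition called relative admissibility. We determine how large $M$ must be for polynomials of degree $n$ and the weight $e^{-|t|^\alpha/\alpha}$ on the line. If the empirical Gramian is required to be bounded below, the least sample size over all sampling densities equals $\max_v\|v\|_2^2/\|v\|_1^2$ up to powers of $n$. This quantity grows at least exponentially, and it is $3^nn^{O(1)}$ for the Gaussian measure. For the Gaussian measure and Christoffel sampling in its stable range, positivity with high probability begins at about $36.2^n$ samples, which matches their sufficient bound on the exponential scale. Finally, we consider any fixed real space with an almost everywhere nonzero Riesz representer, and any sampler that dominates a multiple of the Christoffel density. There, relative admissibility is necessary as well as sufficient for the weights to have the correct signs with probability tending to one.

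## 1. Introduction

Let $V\subset L^2_\mu$ be a real space of dimension $N$, and let $\mathcal L$ be a linear functional on $V$, usually integration. A rule with nodes $x_m$ and weights $w_m$ is *exact* on $V$ if

$$\sum_{m=1}^M w_mv(x_m)=\mathcal L(v),\qquad v\in V.\tag{1}$$

For integration one wants nonnegative weights, and by Tchakaloff's theorem $N$ nodes are enough. A convenient way to compute an exact rule is to apply $\mathcal L$ to a weighted least squares fit. The weights then come from one linear solve, but nothing forces them to be nonnegative.

On bounded domains, oversampling restores positivity. Wilson [14] and Huybrechs [4] studied equispaced nodes, and Glaubitz [3] treated equidistributed nodes. For random nodes, Migliorati and Nobile [10] showed that about $N\log N$ samples from the Christoffel density give a stable exact rule. When the reproducing kernel of $V$ is bounded, they obtained positive weights from a sample size at least quadratic in $N$.

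Bělík, Narayan and Turnage [1] allowed general samplers and replaced boundedness by a tail condition, *relative admissibility*. Their sample size has order $QJ\log N$, where $Q\ge N$ measures the quality of the sampler and $J$ is an implicit threshold. Polynomials with exponentially decaying weights are among their admissible examples. Since then, Neumayer, Schäfer and Ullrich [11] have shown that $O(N\log N)$ nodes from the Lewis density carry a positive exact rule for integration on any $V$. Their weights are found by linear programming.

The gap between these results could come from the analysis in [1], from the choice of sampler, or from least squares itself. We show that, already for polynomials in one variable, it comes from least squares itself.

### 1.1. Summary of contributions

The first three results concern integration of polynomials of degree at most $n$ against $e^{-|t|^\alpha/\alpha}dt$ on $\mathbb R$. Let $\Lambda_n$ be the largest ratio $\|v\|_2^2/\|v\|_1^2$ on this space, with norms taken in the normalized measure.

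- *A lower bound for every sampler.* The probability that the Gramian is at least $\frac12\mathbf I$ and all weights are nonnegative is at most $n^C(M/\Lambda_n)^c$. The constant $\Lambda_n$ grows at least exponentially, and it equals $3^nn^{O(1)}$ in the Gaussian case. See Theorem 1 and Lemma 3.
- *A matching sampler.* After a small set is deleted from the Christoffel density, $n^C\Lambda_n$ samples suffice. See Theorem 2.
- *The exponent for Christoffel sampling.* In the Gaussian case, once $M\ge24N\log N$, the unmodified Christoffel density has threshold $e^{(3.589\ldots+o(1))n}$ for positivity with high probability. This is the exponent that [1] yields. See Theorem 4.
- *Necessity of relative admissibility.* For a fixed real space with $Q<\infty$ and an almost everywhere nonzero Riesz representer, the condition of [1] characterizes when the weights have the correct signs with probability tending to one. See Theorem 5.

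Section 2 states these results. Section 3 collects polynomial estimates. Sections 4 and 5 prove Theorems 1 and 2, and Section 6 proves Theorems 4 and 5. Two routine lemmas are proved in Appendix A.

## 2. Setup and main results

### 2.1. Notation

We follow the notation of [1], restricted to real functions. The norm and inner product of $L^2_\mu$ are $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$, and the norm of $L^1_\mu$ is $\|\cdot\|_1$. For operators on $V$, we write $\|\cdot\|$ for the operator norm and $\|\cdot\|_F$ for the Frobenius norm. The Lebesgue measure of $E\subset\mathbb R$ is $|E|$.

Let $L\in V$ and $K_x\in V$ represent $\mathcal L$ and evaluation at $x$:

$$\langle L,v\rangle=\mathcal L(v),\qquad\langle K_x,v\rangle=v(x),\qquad k(x)=\|K_x\|^2.$$

We assume throughout that $L\ne0$ almost everywhere.

A *sampler* is a probability measure $d\rho=\tau^2d\mu$. Put $Q=\operatorname{ess\,sup}_\mu k/\tau^2\in[N,\infty]$. The *induced*, or Christoffel, sampler $\rho_{\rm ind}$ has $\tau^2=k/N$ and $Q=N$. In this notation, a sampler is *relatively admissible* [1] if $Q<\infty$ and

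$$\lim_{J\to\infty}J\,\rho\{k\ge JL^2\}=0.\tag{2}$$

### 2.2. The least squares rule

For a positive measure $\nu$, define the operator $\mathbf G_\nu$ on $V$ by $\langle\mathbf G_\nu u,v\rangle=\int uv\,d\nu$. Draw $x_1,\dots,x_M$ independently from $\rho$ and set

$$a(x)=\frac1{M\tau^2(x)},\qquad\nu=\sum_{m=1}^Ma(x_m)\delta_{x_m},\qquad\mathbf G=\mathbf G_\nu.$$

Note that

$$Ma\,d\rho=d\mu\quad\text{on }\{\tau>0\}.\tag{3}$$

The least squares rule of [1, 10] has the weights

$$w_m=a(x_m)\,p(x_m),\qquad p=\mathbf G^{-1}L,$$

and it satisfies (1). Every event concerning these weights is understood to include invertibility of $\mathbf G$. The relative accuracy established in [1, Theorem 4] is the event

$$|p(x_m)-L(x_m)|\le\sigma|L(x_m)|\quad\text{for all }m.\tag{4}$$

If $Q<\infty$, then $\mathbb E\mathbf G=\mathbf I$, and

$$\mathbb E\|\mathbf G-\mathbf I\|_F^2\le\frac{QN}M,\qquad\Pr\big[\|\mathbf G-\mathbf I\|>\tfrac12\big]\le\frac2N\ \text{ if }M\ge24Q\log N.\tag{5}$$

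The first bound follows by summing variances. The second is the matrix Chernoff bound as used in [1, 2].

We also use the Berry–Esseen theorem. A sum of independent centered variables, each bounded by $b$ and with total variance $s^2$, is within Kolmogorov distance $b/s$ of the normal law with mean zero and variance $s^2$.

### 2.3. Main results: the optimal sample size

Fix $\alpha>0$. The *Freud setting* is

$$d\mu=\varpi(t)\,dt,\qquad\varpi(t)=Z^{-1}e^{-|t|^\alpha/\alpha},\qquad V=\Pi_n,\qquad\mathcal L(v)=\int v\,d\mu.$$

Here $\mu$ is a probability measure on $\mathbb R$, and $\Pi_n$ consists of the polynomials of degree at most $n$. Thus $N=n+1$ and $L=1$, and $\alpha=2$ gives the standard Gaussian measure.

In this setting $C$ and $c$ denote positive constants that depend only on $\alpha$ and may change between occurrences. We always assume $n\ge n_0(\alpha)$. Define the Nikolskii constant

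$$\Lambda_n=\max_{0\ne v\in\Pi_n}\frac{\|v\|^2}{\|v\|_1^2}.$$

**Theorem 1 (Lower bound for every sampler).** *In the Freud setting, for every sampler, every $M\ge1$ and every $0<\lambda\le1$,*

$$\Pr\big[\mathbf G\succeq\lambda\mathbf I\text{ and }w_m\ge0\text{ for all }m\big]\le\Big(\frac n\lambda\Big)^C\Big(\frac M{\Lambda_n}\Big)^c.$$

The sampler may depend on $n$ and $M$, and it may have $Q=\infty$.

**Theorem 2 (A matching sampler).** *In the Freud setting there is a measurable set $A\subset\mathbb R$ with $\rho_{\rm ind}(A)\ge1-1/n$ and the following property. If $\tau^2$ is proportional to $k\mathbf 1_A$, $0<\xi<1$, and $M\ge n^C\Lambda_n/\xi$, then*

$$\Pr\big[\|\mathbf G-\mathbf I\|\le\tfrac12\text{ and }w_m>0\text{ for all }m\big]\ge1-\xi.$$

**Lemma 3 (Size of the threshold).** *For every $\alpha>0$ we have $n^{-C}4^{n/\alpha}\le\Lambda_n\le n^{Cn}$. For $\alpha=2$ we have $n^{-C}3^n\le\Lambda_n\le n^C3^n$.*

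For the Gaussian measure, the optimal sample size for a stable positive rule is therefore $3^n$ up to powers of $n$. With $(3-\epsilon)^n$ samples the success probability is exponentially small. In particular, the repeated trials proposed in [1] cannot produce a stable positive rule at subexponential cost.

### 2.4. Main results: sharpness of the existing guarantees

For $s>0$ put

$$F_1(s)=1+s+e^{-s},\qquad F_2(s)=\sinh s-s.$$

The difference $F_2-F_1$ starts at $-2$, decreases until $s=\log3$, and then increases to infinity. Let $s_*$ be its unique zero and put $\gamma_*=F_1(s_*)$. Numerically, $\gamma_*\approx3.589$ and $e^{\gamma_*}\approx36.2$.

**Theorem 4 (Christoffel-type samplers).** *Consider the Freud setting with $\alpha=2$ and let $n\to\infty$. Suppose that $Q=e^{o(n)}$, $M\ge24Q\log N$, and $n^{-1}\log M\to\gamma<\infty$.*

1. *If $\gamma<\gamma_*$, then $\limsup\Pr[w_m\ge0\text{ for all }m]\le1/2$. Moreover, for each $\sigma\in(0,1)$ the probability of (4) tends to zero.*
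2. *If $\gamma>\gamma_*$ and $\tau^2\le e^{o(n)}k$, then for each $\sigma>0$ the probability of (4) tends to one.*

Both parts apply to the induced sampler and to the mixtures $\tau^2=\theta k/N+1-\theta$ of [1], with $\theta\in(0,1)$ fixed.

The last result holds beyond the Freud setting.

**Theorem 5 (Necessity of relative admissibility).** *Fix a positive measure $\mu$, a real finite-dimensional space $V\subset L^2_\mu$, a functional with $L\ne0$ almost everywhere, and a sampler with $Q<\infty$. The following are equivalent.*

1. *Condition (2) holds.*
2. *For every $\sigma>0$, the probability of (4) tends to one as $M\to\infty$.*
3. *The probability that $w_mL(x_m)\ge0$ for all $m$ tends to one as $M\to\infty$.*

### 2.5. Discussion: the role of the hypotheses

**Remark 6.** Theorem 1 needs some lower bound on $\mathbf G$. Take $N$ short intervals of equal $\mu$-measure around the nodes of the $N$-point Gauss rule, and let $\rho$ be $\mu$ conditioned on their union. If $M\ge N\log(N/\xi)$, every interval is hit with probability at least $1-\xi$. As the intervals shrink, the weights converge to the Gauss weights, each shared equally among the nodes in its interval. Meanwhile $\mathbf G\to0$.

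This sampler already encodes a positive rule. The guarantees of [1, 10] hold on events where $\mathbf G$ is close to $\mathbf I$, whereas Theorem 1 remains effective even for $\lambda=e^{-o(n)}$.

**Remark 7.** The sampler of Theorem 2 can be made relatively admissible by replacing $\tau^2$ with $(1-\theta)\tau^2+\theta k/N$, where $\theta=\xi/M$. With probability at least $1-\xi$ all nodes then lie in $A$. Conditionally on this, the nodes and weights have the same law as before. The modified sampler has finite $Q$, but $Q>M$.

### 2.6. Comparison to results in [1, 10, 11]

The positivity results of [1, 10] are sufficient conditions. We know of no earlier lower bound for this method that holds for every sampler.

Part 2 of Theorem 4 is essentially [1, Theorem 4] with its implicit $J$ computed. Part 1 is new and shows that the resulting exponent cannot be lowered. Likewise, sufficiency in Theorem 5 is essentially contained in [1], and necessity is new.

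By [11, Theorem 1.1], if $\tau^2$ is at least half the Lewis density, then $M\ge268N\log(4N/\xi)$ nodes carry a positive exact rule with probability at least $1-\xi$. Let $\tau^2$ be the average of the Lewis and Christoffel densities, so that $Q\le2N$. In the Freud setting, (5) and Theorem 1 show that least squares on these same nodes has a negative weight with high probability until $M$ is exponentially large.

## 3. Polynomial estimates

Sections 3–5 take place in the Freud setting. Put

$$T=n^{3/\alpha},\qquad D_T=[-T,T],\qquad D_0=[-r_0,r_0],\qquad r_0^2=4\int t^2\,d\mu.$$

For large $n$ we have $D_0\subset D_T$. The first lemma gives crude forms of standard weighted inequalities; see [8] for sharp ones.

**Lemma 8.** *There is a constant $C_0$ such that every $f\in\Pi_n$ satisfies the following.*

- (a) *$f(t)^2\varpi(t)\le n^C\|f\|^2$ for all $t$. In particular, $k\le n^C$ on $D_0$.*
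- (b) *$\int_{|t|>T}(1+t^2)f^2\,d\mu\le e^{-n^2}\|f\|^2$.*
- (c) *$\|f\|^2\le2\int_{D_T\setminus E}f^2\,d\mu$ whenever $|E|\le n^{-C_0}$.*
- (d) *$\|(t-x)f\|\ge n^{-C}\|f\|$ for all $x\in\mathbb R$, and $\|(t-x)f\|\le n^C\|f\|$ for $x\in D_T$.*

The proof is in Appendix A.

### 3.1. Nonnegative majorants

Both bounds use the fact that $|v|$ can be replaced by a nonnegative polynomial at polynomial cost.

**Lemma 9.** *For every $v\in\Pi_n$ there is $q\in\Pi_{n-2}$, nonnegative on $\mathbb R$, such that*

$$|v|\le q\text{ on }D_T,\qquad\|q\|_1\le n^C\|v\|_1,\qquad\|q\|\le n^C\|v\|.$$

*Proof.* Assume $v\ne0$. Let $\delta=n^{-C_0-1}/2$, and let $E$ be the $\delta$-neighborhood of the real parts of the zeros of $v$. Write $|v(t)|$ as a constant times $\prod|t-z|$. We majorize the factors on $D_T$ and bound the loss for $t\in D_T\setminus E$.

To *remove* a zero $z$ means to replace $|t-z|$ by $|z|+T$. First remove all real zeros with $|z|>2nT$. The total loss is at most $\big(\frac{2n+1}{2n-1}\big)^n\le e^2$.

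Next remove at most three further zeros, forming a set closed under conjugation, so that the number remaining is even and at most $n-2$. Each of these removals loses a factor of at most $1+2T/\delta$.

Keep the factors belonging to the remaining nonreal zeros. Order the remaining real zeros as $z_1\le\dots\le z_{2j}$ and use

$$|(t-z_{2i-1})(t-z_{2i})|\le\tfrac12\big[(t-z_{2i-1})^2+(t-z_{2i})^2\big].$$

The loss for one pair is at most the ratio of the larger to the smaller of the two distances from $t$. For the pairs to the right of $t$, the product of these ratios telescopes to at most $3nT/\delta$. The same bound holds for the pairs to the left, and for the pair that straddles $t$, if there is one.

The resulting polynomial $q\in\Pi_{n-2}$ is nonnegative, majorizes $|v|$ on $D_T$, and satisfies $q\le n^C|v|$ on $D_T\setminus E$. Being nonnegative, it is a sum of two squares, $q=r_1^2+r_2^2$. Apply Lemma 8(c) to $r_1$ and $r_2$ to bound $\|q\|_1$, and to $q$ to bound $\|q\|$. ∎

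### 3.2. Sublevel sets of discrete kernels

Call a positive measure $\nu$ *$H$-stable* if $H^{-1}\mathbf I\preceq\mathbf G_\nu\preceq H\mathbf I$. The next lemma shows that reproducing kernels of a stable measure are rarely small on $D_0$, even when they are centered far away. Its proof quantifies the classical argument that orthogonal polynomials have simple zeros.

**Lemma 10.** *Let $H\ge n$, let $\nu$ be $H$-stable, and let $x,x'\in D_T$. Let $g=\mathbf G_\nu^{-1}e$, where $e$ is a unit vector in $\operatorname{span}\{K_x,K_{x'}\}$. Then, for every $\epsilon>0$,*

$$\big|\{y\in D_0:|g(y)|\le\epsilon\}\big|\le H^C\epsilon^{1/3}.$$

*Proof.* Fix $y\in D_0$ and write $g=S+(t-y)^4\tilde g$, where $S$ is the cubic Taylor polynomial of $g$ at $y$ and $\tilde g\in\Pi_{n-4}$. Put

$$b=(t-x)(t-x'),\qquad v=b^2\tilde g,\qquad u=(t-y)^2b\,\tilde g.$$

Both $u$ and $v$ lie in $V$, and $v$ vanishes at $x$ and $x'$. Hence

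$$0=\langle e,v\rangle=\int gv\,d\nu=\int Sv\,d\nu+\int u^2\,d\nu.$$

Stability gives $\|u\|^2\le H^2\|S\|\|v\|$. By Lemma 8(d), $\|u\|\ge n^{-C}\|\tilde g\|$ and $\|v\|\le n^C\|\tilde g\|$. Thus $\|\tilde g\|\le H^C\|S\|$, and

$$H^{-1}\le\|g\|\le\|S\|+n^C\|\tilde g\|\le H^C\|S\|.$$

It follows that $\max_{0\le j\le3}|g^{(j)}(y)|\ge H^{-C}$ for every $y\in D_0$.

The sublevel set is a union of at most $2n+2$ intervals. On such an interval of length $\ell>0$, Markov's polynomial inequality gives $|g^{(j)}|\le(2n^2/\ell)^j\epsilon$. Therefore $H^{-C}\le(2n^2/\ell)^3\epsilon$, that is, $\ell\le H^C\epsilon^{1/3}$. ∎

## 4. Anti-concentration and the lower bound

The proof of Theorem 1 compares two scales. Sampling noise in $D_0$ makes it unlikely that $p$ is much smaller than $\sqrt{k/M}$ at two given distant points. Positivity and exactness, on the other hand, force $p$ to be at most about $\sqrt{k/\Lambda_n}$ at some nodes.

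Fix $H\ge n$. Let $\mathcal S$ be the event that the empirical measure $\nu$ is $H$-stable and all $w_m\ge0$. On $\mathcal S$ we have $\|p\|\le H$, so $|p|\le H^C$ on $D_0$ by Lemma 8(a). Points with $\tau=0$ are never sampled and are excluded from all sets of nodes below.

### 4.1. A small-ball estimate

**Proposition 11.** *Suppose $\log M\le n^2$. Let $x,x'\in D_T\setminus D_0$ be distinct, and let $P$ be the orthogonal projection onto the plane $\mathcal K=\operatorname{span}\{K_x,K_{x'}\}$. Then, for every $\eta>0$,*

$$\Pr\big[\mathcal S,\ \|Pp\|\le\eta\ \big|\ x_1=x,\ x_2=x'\big]\le H^C\big(\eta\sqrt M\big)^{1/20}.$$

*Proof.* All probabilities are conditional on $x_1=x$ and $x_2=x'$. Let $\mathcal S_\eta$ be the event in the statement. We may assume that $\eta\sqrt M\le1$ and that $\eta\le H^{-C_*}$ for a constant $C_*$ as large as we need, since otherwise the claim is trivial. The constants in the following steps do not depend on $C_*$.

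*Step 1: Locating the quadrature weight.* On $\mathcal S$, exactness gives $\sum w_m=1$ and $\sum w_mx_m^2=r_0^2/4$. So the nodes in $D_0$ carry weight at least $3/4$. For a suitable $a_-=H^{-C}/M$, those with $a(x_m)\le a_-$ carry weight at most $1/4$.

Put $a_+=\eta^{1/5}$, and call a point $y\in D_0$ *heavy* if $a(y)>a_+$. Cover the intermediate range by the sets

$$B=\{y\in D_0:\beta/2<a(y)\le\beta\},\qquad\beta=2^{-j}a_+>a_-,\quad j\ge0.\tag{6}$$

There are at most $H^C$ such sets, since $\log M\le n^2$. On $\mathcal S$, either the heavy nodes carry weight at least $1/4$, or one of the sets (6) carries weight at least $\omega$. Here $\omega$ is a fixed negative power of $H$.

*Step 2: Heavy nodes.* On $\mathcal S$ we have $\nu(\mathbb R)\le H$, so there are at most $H/a_+$ heavy nodes. If they carry weight at least $1/4$, one of them has $w_m\ge a_+/(4H)$. It is neither $x_1$ nor $x_2$. At the cost of a factor $M$ in probability, we may take it to be $x_M$.

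Fix all other nodes. Let $Y$ be the set of heavy positions of $x_M$ for which $\mathcal S_\eta$ holds and $w_M\ge a_+/(4H)$. Suppose $Y$ is nonempty and fix $z\in Y$. Write $\mathbf G_y$ and $p_y$ for the objects obtained when $x_M=y$. From $\mathbf G_yp_y=\mathbf G_zp_z=1$ we get

$$\mathbf G_z(p_y-p_z)=-a(y)p_y(y)K_y+a(z)p_y(z)K_z.$$

Since $\dim\mathcal K=2$, there is a unit vector $e\in\mathcal K$ for which $g=\mathbf G_z^{-1}e$ vanishes at $z$. Pairing the last identity with $g$ gives

$$\langle e,p_y-p_z\rangle=-a(y)p_y(y)\,g(y).$$

For $y\in Y$, the left side has modulus at most $2\eta$, and $a(y)p_y(y)\ge a_+/(4H)$. So $|g|\le8H\eta/a_+$ on $Y$. By (3) and Lemma 10,

$$M\rho(Y)=\int_Y\frac{d\mu}a\le\frac{H^C}{a_+}\Big(\frac\eta{a_+}\Big)^{1/3}=H^C\eta^{1/15}.\tag{7}$$

This bounds the probability that $\mathcal S_\eta$ holds together with the first alternative.

*Step 3: Linearization on one set $B$.* Fix $B$ and $\beta$ as in (6), with $\rho(B)>0$. Let

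$$\mathcal F=\mathcal S_\eta\cap\Big\{\int_Bp\,d\nu\ge\omega\Big\}.$$

Let $M_B$ be the number of nodes in $B$, and put $\kappa=M_B/(M\rho(B))$. On $\mathcal F$ we have $\omega\le H^C\beta M_B$, so $M_B\ge M_0:=H^{-C}/\beta$. The variable $M_B$ is binomial, with mean and variance at most $M\rho(B)$. By Chebyshev's inequality,

$$\Pr[M_B\ge M_0,\ \kappa>2]\le2/M_0\le H^C\beta.$$

At this cost we may assume $\kappa\le2$.

Condition on which nodes lie in $B$ and on the positions of all other nodes. The nodes $y_i$ in $B$ are then independent with law $\rho(\cdot\mid B)$. By (3), the conditional mean of $\nu$ is

$$\bar\nu=\nu|_{\mathbb R\setminus B}+\kappa\,\mu|_B.$$

Put $\bar{\mathbf G}=\mathbf G_{\bar\nu}$ and $\boldsymbol\Delta=\mathbf G-\bar{\mathbf G}$. Conditionally,

$$\mathbb E\|\boldsymbol\Delta\|_F^2\le\mathbb E\sum_ia(y_i)^2k(y_i)^2\le\beta\kappa\int_Bk^2\,d\mu\le H^C\beta.$$

So $\|\boldsymbol\Delta\|\le\beta^{3/8}$ except with probability $H^C\beta^{1/4}$.

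Let $\mathcal F'=\mathcal F\cap\{\|\boldsymbol\Delta\|\le\beta^{3/8}\}$, and suppose it has positive conditional probability. Since $\beta\le H^{-C_*/5}$, the measure $\bar\nu$ is then $2H$-stable. Put $\bar p=\bar{\mathbf G}^{-1}1$. On $\mathcal F'$, the identity $p-\bar p=-\bar{\mathbf G}^{-1}\boldsymbol\Delta p$ gives

$$\|p-\bar p\|\le H^C\beta^{3/8},\qquad\|p-\bar p+\bar{\mathbf G}^{-1}\boldsymbol\Delta\bar p\|\le H^C\beta^{3/4}.\tag{8}$$

Also $\int_Bp\,d\nu=\kappa\int_Bp\,d\mu+\langle\boldsymbol\Delta p,1\rangle$. Evaluating at any outcome in $\mathcal F'$, we obtain

$$\kappa\int_B\bar p\,d\mu\ge\omega-H^C\beta^{3/8}\ge\omega/2.\tag{9}$$

This inequality involves only the conditioned data.

*Step 4: The linear term fluctuates.* Choose a unit vector $e\in\mathcal K$ such that $g=\bar{\mathbf G}^{-1}e$ satisfies $\int_Bg\bar p\,d\mu=0$. Then

$$W:=\langle e,\bar{\mathbf G}^{-1}\boldsymbol\Delta\bar p\rangle=\sum_ia(y_i)g(y_i)\bar p(y_i)$$

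is a sum of independent centered variables, each bounded by $H^C\beta$. Its variance satisfies

$$s^2\ge\frac{\beta\kappa}2\int_Bg^2\bar p^2\,d\mu.$$

We have $|\bar p|\le H^C$ on $D_0$. By Lemma 10, we can choose $\epsilon=H^{-C}$ so that $\{|g|\le\epsilon\}$ contributes at most $\omega/4$ to $\kappa\int_B|\bar p|\,d\mu$. Then (9) gives $\kappa\int_B|g\bar p|\,d\mu\ge\epsilon\omega/4$. Since $\kappa\mu(B)\le2$, the Cauchy–Schwarz inequality yields $s\ge H^{-C}\sqrt\beta$.

On $\mathcal F'$ we have $|\langle e,p\rangle|\le\eta$. By (8), $W$ then lies within $\eta+H^C\beta^{3/4}$ of the constant $\langle e,\bar p\rangle$. The Berry–Esseen theorem bounds the conditional probability of $\mathcal F'$ by $H^C(\eta\beta^{-1/2}+\beta^{1/4})$.

Adding the exceptional probabilities from Step 3 and using $a_-<\beta\le a_+$, we find

$$\Pr[\mathcal F]\le H^C\big(\eta\sqrt M+\eta^{1/20}\big).$$

Summing over the sets (6) and adding (7) completes the proof. ∎

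### 4.2. Proof of Theorem 1

We may assume $N\le M\le\Lambda_n$. Then $\log M\le n^2$ by Lemma 3.

Apply Lemma 9 to an extremal polynomial for $\Lambda_n$ and normalize. Using Lemma 8(c), we obtain a nonnegative $q\in\Pi_{n-2}$ with $\|q\|=1$ and $\|q\|_1\le n^C\Lambda_n^{-1/2}$. Writing $q$ as a sum of two squares and applying Lemma 8(d) gives

$$\zeta:=\int(1+t^2)q\,d\mu\le n^C\Lambda_n^{-1/2}.$$

*Positivity produces pairs of nodes where $p$ is small.* Suppose $\mathcal S$ holds, and let $d\pi=q^2d\nu$. Stability and Lemma 8(d) give

$$\pi(\mathbb R)\ge H^{-1},\qquad\inf_x\int(t-x)^2d\pi\ge H^{-C},\qquad\int(1+t^2)\,d\pi\le H^C.$$

In particular,

$$\iint(x-x')^2\,d\pi(x)\,d\pi(x')\ge H^{-C}.\tag{10}$$

The polynomial $(1+t^2)q$ is nonnegative and lies in $V$. Exactness and $w_m\ge0$ therefore imply, for every $\eta_1>0$,

$$\int_{\{p>\eta_1q\}}(1+t^2)\,d\pi\le\frac1{\eta_1}\sum_mw_m(1+x_m^2)q(x_m)=\frac\zeta{\eta_1}.$$

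Recall that $(x-x')^2\le(1+x^2)(1+x'^2)$. Take $\eta_1=H^C\zeta$ with $C$ large enough. Then at least half of the lower bound (10) comes from pairs of nodes at both of which $0\le p\le\eta_1q$.

Only pairs of distinct nodes contribute to (10). Taking expectations and using (3), we obtain

$$\Pr[\mathcal S]\le H^C\iint(x-x')^2q(x)^2q(x')^2\,\Psi(x,x')\,d\mu(x)\,d\mu(x'),\tag{11}$$

where

$$\Psi(x,x')=\Pr\big[\mathcal S,\ |p|\le\eta_1q\text{ at }x\text{ and }x'\ \big|\ x_1=x,\ x_2=x'\big],$$

and $\Psi=0$ if $\tau(x)\tau(x')=0$.

*Such pairs are unlikely.* By Lemma 8(b), pairs with a coordinate outside $D_T$ contribute at most $H^Ce^{-n^2}$ to (11). Pairs with a coordinate in $D_0$ contribute at most $H^C\zeta$, because $\int_{D_0}(1+t^2)q^2d\mu\le\zeta\max_{D_0}q$. Both contributions are at most $H^C\Lambda_n^{-1/2}$.

Now let $x\ne x'$ lie in $D_T\setminus D_0$, with $q(x)q(x')>0$. The polynomial

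$$v=\left[\frac{p(x)}{q(x)}\,\frac{t-x'}{x-x'}+\frac{p(x')}{q(x')}\,\frac{t-x}{x'-x}\right]q\in V$$

agrees with $p$ at $x$ and $x'$, so $Pp=Pv$. On the event defining $\Psi$, this gives $\|Pp\|\le\|v\|\le n^C\eta_1/|x-x'|$. By Proposition 11,

$$\Psi(x,x')\le H^C|x-x'|^{-1/20}(M/\Lambda_n)^{1/40}.$$

The factor $(x-x')^2$ in (11) absorbs the singularity. Hence, for some constant $C_1$,

$$\Pr[\mathcal S]\le H^{C_1}(M/\Lambda_n)^{1/40}.$$

Finally, $\mathbb E\operatorname{tr}\mathbf G\le N$, so $\Pr[\|\mathbf G\|>H]\le N/H$. For $H\ge n/\lambda$, the probability in Theorem 1 is therefore at most

$$N/H+H^{C_1}(M/\Lambda_n)^{1/40}.$$

Choose $H=(n/\lambda)(\Lambda_n/M)^c$ with $c=1/(40(C_1+1))$. ∎

## 5. A sampler that attains the lower bound

When $\mathbb E\mathbf G=\mathbf I$, the polynomial $p$ fluctuates around $1$, and the fluctuations dominate wherever $k\gg M$. We bias the Gramian slightly, so that $p$ fluctuates around a positive polynomial that grows at least as fast as a multiple of $\sqrt k$.

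The bias comes from a Hahn–Banach argument of the kind used for positive quadrature in [9, 11]. We combine it with Lyapunov's convexity theorem [7] in the following form. Given a finite nonatomic measure, finitely many integrable functions $f_i$, and a measurable $\chi$ with values in $[0,1]$, there is a measurable set $A$ such that $\int_Af_i=\int\chi f_i$ for all $i$.

*Proof of Theorem 2.* Let $R$ be the sum of the majorants that Lemma 9 assigns to an orthonormal basis of $V$. Then $R\in V$, $R\ge\sqrt k$ on $D_T$, and $1\le\|R\|\le n^C$. Set

$$\delta=\frac1{4n},\qquad\epsilon=\frac\delta{4\|R\|\sqrt{\Lambda_n}},\qquad\bar p=1+2\delta+\epsilon R.$$

By Lemmas 8(b) and 3, every $v\in V$ satisfies

$$\int_{|t|>T}|v|\,d\mu\le e^{-n^2/2}\sqrt{\Lambda_n}\,\|v\|_1\le\frac\delta4\|v\|_1.$$

Consequently,

$$\left|\epsilon\int_{D_T}Rv\,d\mu-\int_{|t|>T}v\,d\mu\right|\le\frac\delta2\|v\|_1\le\delta\int_{D_T}|v|\,d\mu.$$

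By the Hahn–Banach theorem, the functional inside the absolute value equals $\int_{D_T}\psi v\,d\mu$ for some $\psi$ with $|\psi|\le\delta$. On $D_T$ define $\chi=(1+\epsilon R-\psi)/\bar p$. Then

$$1-3\delta\le\chi\le1,\qquad\int_{D_T}\chi\bar pv\,d\mu=\int v\,d\mu\quad\text{for all }v\in V.$$

Lyapunov's theorem provides $A\subset D_T$ with $\int_Af\,d\mu=\int_{D_T}\chi f\,d\mu$ for all $f\in\Pi_{2n}$. The Gramian $\bar{\mathbf G}$ of $\mu|_A$ thus satisfies

$$\bar{\mathbf G}\bar p=1,\qquad(1-1/n)\mathbf I\preceq\bar{\mathbf G}\preceq\mathbf I.$$

In particular, $\rho_{\rm ind}(A)=N^{-1}\operatorname{tr}\bar{\mathbf G}\ge1-1/n$.

Now sample with $\tau^2$ proportional to $k\mathbf 1_A$. Then $\mathbb E\mathbf G=\bar{\mathbf G}$, and $ak\le N/M$ on $A$. Hence $\mathbb E\|\mathbf G-\bar{\mathbf G}\|_F^2\le N^2/M$. The hypothesis on $M$ ensures $M\ge16N^2/(\xi\epsilon^2)$, so $\|\mathbf G-\bar{\mathbf G}\|\le\epsilon/4$ with probability at least $1-\xi$.

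On this event $\|\mathbf G-\mathbf I\|\le1/2$. Since $\|\bar p\|\le2$,

$$\|p-\bar p\|=\|\mathbf G^{-1}(\mathbf G-\bar{\mathbf G})\bar p\|\le\epsilon.$$

Therefore $p\ge\bar p-\epsilon\sqrt k\ge1$ on $D_T$, and every weight is positive. ∎

## 6. Samplers with finite $Q$

Suppose $Q<\infty$. The vectors

$$U_m=\frac{L(x_m)}{\tau^2(x_m)}K_{x_m}-L\in V$$

are independent, identically distributed, centered and bounded. Their average is $(\mathbf G-\mathbf I)L$, so

$$p=L-\frac1M\sum_{m=1}^MU_m+\mathbf G^{-1}(\mathbf G-\mathbf I)^2L.\tag{12}$$

If $QN/M\to0$, then (5) shows that $\|p-L\|=O_P(\sqrt{QN/M})$ and that the last term of (12) has norm $O_P(QN/M)$. Here $O_P$ denotes boundedness in probability.

In both lower bounds below, an initial block of nodes supplies a point where $k/L^2$ is large. The remaining nodes then determine the sign of its weight.

### 6.1. Proof of Theorem 4

Let $h_j$ be the orthonormal Hermite polynomials, and put $t_s=2\sqrt n\cosh(s/2)$. Note that $t_s^2/2=n(F_1(s)+F_2(s))$. For fixed $s>0$, the Plancherel–Rotach formula [13, Theorem 8.22.9] gives, uniformly for $x\in[t_s,t_s+1]$,

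$$h_n(x)^2=e^{nF_1(s)+o(n)},\qquad h_n(x)^2\varpi(x)=e^{-nF_2(s)+o(n)}.\tag{13}$$

*Part 1.* If $\gamma<\log3$, both claims follow from Theorem 1, Lemma 3 and (5). So assume $\log3\le\gamma<\gamma_*$. Since $F_2<F_1$ on $(0,s_*)$, we can choose $s$ and $\gamma'$ with

$$F_2(s)<\gamma'<\gamma<F_1(s).$$

Put $M'=\lceil e^{\gamma'n}\rceil$. By (13) and $\tau^2\ge k/Q\ge h_n^2/Q$, we have $M'\rho([t_s,t_s+1])\to\infty$. With probability tending to one, one of the first $M'$ nodes lies in this interval. Let $x$ be the first such node. By (13), $k(x)/M$ is exponentially large.

Condition on the first $M'$ nodes, and put $W=M^{-1}\sum_{m>M'}U_m(x)$. Since $k\ge1$, we have $|U_m(x)|\le2Q\sqrt{k(x)}$. Moreover,

$$\operatorname{Var}U_m(x)=\int\frac{K_x^2}{\tau^2}\,d\mu-1\ge\|K_x\|_1^2-1\ge n^{-C}k(x).$$

The first inequality is Cauchy–Schwarz. The second follows from Lemma 10 with $\nu=\mu$ and $H=n$, which gives $|K_x|\ge n^{-C}\sqrt{k(x)}$ on half of $D_0$.

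The standard deviation $s_W$ of $W$ thus satisfies $s_W\ge n^{-C}\sqrt{k(x)/M}\to\infty$. By the Berry–Esseen theorem, $W/s_W$ is within Kolmogorov distance $n^CQ/\sqrt M=o(1)$ of the standard normal law.

Since $\mathbb E\|U_m\|^2\le Q$, formula (12) gives

$$p(x)=1-W+\sqrt{k(x)}\;O_P\!\left(\frac{\sqrt{M'Q}+QN}M\right).$$

After division by $s_W$, the first and last terms tend to zero in probability. So $p(x)/s_W$ converges in law to a standard normal variable. Hence $\Pr[p(x)\ge0]\to1/2$ and $\Pr[|p(x)-1|\le\sigma]\to0$.

*Part 2.* Choose $s$ with $F_1(s)<\gamma<F_2(s)$, and put $r=e^{-s}$. Mehler's formula gives

$$k(x)\le r^{-n}\sum_{j\ge0}r^jh_j(x)^2=r^{-n}(1-r^2)^{-1/2}\exp\Big(\frac{rx^2}{1+r}\Big).$$

It follows that

$$\max_{|x|\le t_s}k(x)\le e^{nF_1(s)+o(n)},\qquad\rho\{|x|>t_s\}\le e^{-nF_2(s)+o(n)}.\tag{14}$$

With probability tending to one, all $M$ nodes lie in $[-t_s,t_s]$. On that interval $|p-1|\le\sqrt k\,\|p-1\|$, which tends to zero uniformly in probability. ∎

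For $J=e^{\gamma n}$ with $\gamma>\gamma_*$, (14) also shows that $J\rho\{k\ge J\}$ is exponentially small. This $J$ therefore meets the requirements in the proof of [1, Theorem 4], which justifies the comparison in Section 2.6.

### 6.2. Proof of Theorem 5

Assume (2). A union bound gives $\max_m\sqrt{k(x_m)}/|L(x_m)|=o_P(\sqrt M)$. Together with $\|p-L\|=O_P(M^{-1/2})$, this proves statement 2. This pairing of estimates is standard in empirical likelihood [12]. Statement 2 with $\sigma=1$ implies statement 3.

Now suppose that (2) fails. Then there are $\beta>0$ and infinitely many integers $M$ with

$$\rho\{k\ge ML^2\}\ge\beta/M.\tag{15}$$

We first show that the covariance of $U_1$ is nonsingular. Otherwise there is a unit vector $v\in V$ such that $Lv/\tau^2$ equals a constant $b$ almost everywhere. Since $L\ne0$ almost everywhere, $b\ne0$. But then

$$k\le Q\tau^2=QLv/b\le Q|L|\sqrt k/|b|.$$

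So $k/L^2$ is essentially bounded, which contradicts (15).

Take $M$ as in (15), and put $M'=\lceil M/2\rceil$ and $\beta_1=1-e^{-\beta/2}$. With probability at least $\beta_1$, one of the first $M'$ nodes satisfies $k\ge ML^2$. Let $x$ be the first such node.

By Chebyshev's inequality, there is a constant $C_2$, independent of $M$, such that $\|\sum_{m\le M'}U_m\|\le C_2\sqrt M$ except with probability $\beta_1/2$. Condition on initial nodes having both properties, and put

$$e=\operatorname{sign}(L(x))\,K_x/\sqrt{k(x)}.$$

The Berry–Esseen theorem and the nonsingularity of the covariance give

$$\Pr\Big[\Big\langle e,\sum_{m>M'}U_m\Big\rangle\ge(C_2+2)\sqrt M\Big]\ge\beta_2>0$$

for all large $M$, uniformly over unit vectors $e$. On this event, (12) and $\langle e,L\rangle\le M^{-1/2}$ yield

$$\langle e,p\rangle\le-M^{-1/2}+\|\mathbf G^{-1}(\mathbf G-\mathbf I)^2L\|.$$

The last norm is $O_P(1/M)$. Hence $L(x)p(x)<0$ with probability at least $\beta_1\beta_2/2-o(1)$ along the sequence (15), and statement 3 fails. ∎

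## 7. Conclusion

For polynomials with Freud weights, the $L^1$–$L^2$ Nikolskii constant determines, up to powers of the degree, how many samples stable randomized least squares needs to produce positive weights. In the Gaussian case, the bound of [1] is exponentially sharp for induced sampling and its mixtures. Changing the sampler lowers the base from about $36.2$ to $3$, and no further. Under the hypotheses of Theorem 5, relative admissibility cannot be weakened either.

Two questions remain. Lemma 10 uses division of polynomials in one variable, and we do not know whether Theorem 1 holds in several variables. The set in Theorem 2 comes from an existence argument, and an explicit sampler attaining the base $3$ is not known to us.

## Appendix A. Technical lemmas

### A.1. Proof of Lemma 8

Expansion in Legendre polynomials shows that, on any interval $I$,

$$\max_If^2\le N^2|I|^{-1}\int_If^2\,dt.\tag{16}$$

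Hence $\max_I|f|\le N^2|I|^{-1}\int_I|f|\,dt$. Take $I=[-1,1]$ and use Chebyshev's growth bound $|f(t)|\le(2|t|)^n\max_{[-1,1]}|f|$ for $|t|\ge1$. This gives

$$|f(t)|\le CN^2(2+2|t|)^n\|f\|_1,\qquad t\in\mathbb R.\tag{17}$$

For $|t|\ge T$ we have $n\le|t|^{\alpha/3}$. So, for large $n$, (17) implies

$$(1+t^2)f(t)^2\le e^{|t|^\alpha/(2\alpha)}\|f\|^2,\qquad|t|\ge T.$$

This proves (a) outside $D_T$. It also bounds the integral in (b) by $Ce^{-n^3/(4\alpha)}\|f\|^2$, which proves (b).

Each point of $D_T$ lies in an interval of length $n^{-C}$ on which $\varpi$ varies by a factor of at most $2$. Applying (16) on that interval proves (a) on $D_T$.

Part (c) follows from (a) and (b). The lower bound in (d) follows from (c), with $E$ an interval centered at $x$. The upper bound follows from (b). ∎

### A.2. Proof of Lemma 3

Lemma 8(c) and (17) give $\|f\|\le\sqrt2\max_{D_T}|f|\le n^{Cn}\|f\|_1$, so $\Lambda_n\le n^{Cn}$.

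Put $d=\lfloor n/2\rfloor$. Testing with $v=t^{2d}$ and using Stirling's formula,

$$\Lambda_n\ge\frac{\Gamma((4d+1)/\alpha)\,\Gamma(1/\alpha)}{\Gamma((2d+1)/\alpha)^2}\ge n^{-C}4^{n/\alpha}.$$

Now let $\alpha=2$. The growth of Hermite moments is known precisely [6], but a crude estimate suffices. The linearization formula $h_d^2=\sum_{i=0}^d\binom di\binom{2i}i^{1/2}h_{2i}$ and the normalization $\|h_d^2\|_1=1$ give

$$\Lambda_n\ge\sum_{i=0}^d\binom di^2\binom{2i}i\ge\frac1{2d+1}\sum_{i=0}^d\binom di^24^i\ge\frac{9^d}{(2d+1)(d+1)}.$$

For the upper bound we use Nelson's hypercontractive inequality [5, Chapter 5], which gives $\|r\|_{L^4_\mu}\le3^{d/2}\|r\|$ for $r\in\Pi_d$. Given $v\in\Pi_n$, let $q=r_1^2+r_2^2$ be its majorant from Lemma 9, so that $r_1,r_2\in\Pi_d$. By Lemma 8(c),

$$\|v\|\le\sqrt2\,\|q\|\le\sqrt2\big(\|r_1\|_{L^4_\mu}^2+\|r_2\|_{L^4_\mu}^2\big)\le\sqrt2\,3^d\|q\|_1\le n^C3^{n/2}\|v\|_1.\qquad∎$$
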